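\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\qmi}{\mathrm{QMI}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}
\title{Dominantly Truthful Multi-task Peer Prediction\\ with Three Tasks and a Self-Forecast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

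\begin{abstract}
Multi-task peer prediction pays participants for their answers to similar, unverifiable multi-choice questions (e.g.\ how many stars does this film deserve?). The DMI-Mechanism makes honesty a dominant strategy with $2C$ tasks, where $C$ is the number of choices. Its strict incentives need choice sets of equal size and a prior of full rank. All three limitations are known to be unavoidable when a detail-free mechanism collects only a fixed number of answers from two participants.

This paper removes them by asking each participant one more question, about herself: \emph{how often do you give each answer?} We keep the standard assumptions that tasks are i.i.d.\ and that a participant applies one reporting rule separately to every task. If each participant knows the distribution of her own signal, a detail-free mechanism with \emph{three tasks} is dominantly truthful for finite choice sets of any sizes. It strictly penalizes every loss of information about a peer's answer, whatever the rank of the prior. A five-task variant is also informed-truthful. The payments grow as the forecast probabilities shrink.

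We then determine the task complexity over mechanisms with arbitrary messages. If all participants have $C$ choices and each needs a truthful strategy that is dominant under each of her $k$ candidate priors, then \emph{exactly $\min\{2k+1,2C\}$ tasks are necessary and sufficient}. Finally, for two participants and self-forecast mechanisms that serve all alphabet sizes, we classify the information measures that can be paid with any given number of tasks. In this class, five tasks are necessary for dominant and informed truthfulness together.
\end{abstract}

\section{Introduction}

Ratings, grades and labels are often bought by someone who cannot check them. Peer prediction rewards such reports by comparing them with other participants' reports. In the multi-task setting, everyone answers several similar questions, and one would like a mechanism that is

\begin{itemize}
\item \emph{dominantly truthful}: honesty is a best response to all strategies of the peers, and is strict up to relabeling when an informative peer is honest;
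\item \emph{informed-truthful}: no strategy profile pays anyone more than the honest one, and uninformative profiles pay strictly less;
\item \emph{detail-free}: the designer need not know the prior;
\item \emph{short}: it uses few tasks, however rich the answers are.
\end{itemize}

Kong's DMI-Mechanism \cite{kong20} obtains the first three properties from $2C$ tasks by paying the squared determinant of the joint distribution of two participants' answers. The determinant has three drawbacks. Its degree grows with the number $C$ of choices. It vanishes on rank-deficient priors, even strongly correlated ones. It also cannot compare a five-star rating with a binary one. Kong asked for a mechanism that handles choice sets of different sizes, and for a classification of dominantly truthful mechanisms with few tasks. For \emph{minimal} mechanisms, which collect nothing but the answers, recent work shows that none of the three drawbacks can be avoided \cite{aznag,kong26}.

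We show that the drawbacks come from minimality. The missing information is the marginal distribution of the participant's \emph{own} signal, which we call her \emph{self-forecast}. In the model of \cite{kong20} every participant holds a prior, so she already has this information. Her peers' strategies cannot change it, and for this reason it can be elicited in dominant strategies.

\paragraph{Main contribution} As in \cite{kong20}, tasks are i.i.d., signals take finitely many values, participants maximize expected payment, and strategies are consistent across tasks. Our mechanisms are not minimal, and their payments are not bounded uniformly over the messages.

\begin{itemize}
\item \emph{Three tasks.} If each participant knows her own marginal, the Self-Forecast Mechanism (SF-Mechanism) is detail-free and dominantly truthful with three tasks and $n\ge2$ participants. The choice sets may have any sizes and the prior any rank (Theorem~\ref{thm:main}). With five tasks we also get informed truthfulness (Theorem~\ref{thm:five}). If the participants know and report more of the prior, three tasks give both properties (Proposition~\ref{prop:both}).

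\item \emph{The exact number of tasks.} Suppose that everyone has $C$ choices, and that a participant can only narrow the prior down to $k$ candidates. Over mechanisms with arbitrary messages, dominance under each candidate takes exactly $\min\{2k+1,2C\}$ tasks (Theorem~\ref{thm:exact}). Thus one of the SF-Mechanism and the DMI-Mechanism is always optimal. Even for a known full-rank prior, two tasks do not suffice, and the consistency of strategies is needed to go below $2C$ (Theorem~\ref{thm:known}).

\item \emph{A classification.} Consider two participants and self-forecast mechanisms that serve all alphabet sizes. Up to a term that depends only on the peer, the measures payable with $T$ tasks are exactly the information-monotone polynomials of weight at most $T-1$ in the moments of the posterior (Theorem~\ref{thm:class}). It follows that the five tasks above are optimal in this class (Theorem~\ref{thm:fiveopt}).
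\end{itemize}

\paragraph{Main technical contribution} The DMI-Mechanism pays an information measure that is a polynomial. We pay a measure that is a \emph{maximum} of polynomials, and let the participant choose the polynomial. Dominance requires that her best choice not depend on her peers' strategies. Quadratic mutual information has this form. It fails to be a polynomial only because it divides by her own marginal $p$, and
\[
\frac1p=\max_{s>0}\Big(\frac2s-\frac p{s^2}\Big),
\]
with the maximum at $s=p$. The lower bound has to handle arbitrary maxima of polynomials. We show that with at most $2k$ tasks, dominance forces the maximum itself to be a polynomial, and that this polynomial is trivial below $2C$ tasks.

\subsection{Roadmap}
Section~\ref{sec:model} gives the model. Section~\ref{sec:qmi} develops the variational formula, and Section~\ref{sec:mech} builds the mechanisms from it. The lower bounds are in Section~\ref{sec:lower} and the classification is in Section~\ref{sec:class}. Section~\ref{sec:con} discusses limitations and open questions.

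\section{Related work}

\paragraph{Single-task} Peer prediction began with a mechanism for a known prior \cite{mrz}. The Bayesian Truth Serum \cite{prelec} replaces the designer's knowledge by forecasts from the participants. Witkowski and Parkes \cite{wp} collect a forecast before the signal is observed, as we do. In both works the forecast is about the \emph{peers'} reports. Its best value therefore depends on their strategies, and the guarantees are equilibrium guarantees.

\paragraph{Multi-task} Dasgupta and Ghosh \cite{dg} introduced this setting, and Shnayder et al.\ \cite{ca} introduced informed truthfulness. Kong and Schoenebeck \cite{ks19} obtain dominant truthfulness from infinitely many tasks by paying a mutual information. The quadratic and $\chi^2$ measures that we use belong to their families. Finite-task mechanisms are due to Kong \cite{kong20,kong22}. Aznag et al.\ \cite{aznag} prove that, for binary answers, squared DMI is the only mutual information with an unbiased estimator from four or five samples, up to scale.

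The closest work is Kong's impossibility theorem \cite{kong26}. Take a nonzero polynomial on $C\times C'$ joint distributions that vanishes at independence and cannot be increased by garbling the rows. The theorem says that $C\le C'$, that the polynomial vanishes below rank $C$, and that its degree is at least $2C$. It does not cover mechanisms with messages. The last step of our lower bound adapts its divisibility argument (Appendix~\ref{app}). Table~\ref{tab} compares the mechanisms.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
& Tasks & Choice sets & Rank of prior & Extra report\\
\midrule
$f$-mutual information \cite{ks19} & infinite & any & any & none\\
DMI-Mechanism \cite{kong20} & $2C$ & equal sizes & full & none\\
Quadratic score, random stopping \cite{aznag} & no fixed bound & any & any & none\\
\midrule
\textbf{SF-Mechanism} & $\mathbf 3$ & any & any & own marginal\\
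\textbf{Informed SF-Mechanism} & $\mathbf 5$ & any & any & own marginal\\
\bottomrule
\end{tabular}
\caption{Detail-free dominantly truthful mechanisms under consistent strategies.}\label{tab}
\end{table}

Two of our ingredients have precedents. Rewarding agreement in inverse proportion to the probability of the answer is the idea of the Peer Truth Serum \cite{faltings,rfj}. Paying a variational lower bound on a mutual information is the idea of \cite{ks18,sy}. There the optimal test function depends on the joint distribution of the reports. Ours depends on one participant's marginal only.

\paragraph{Other models} Aznag et al.\ \cite{aznag} estimate quadratic mutual information without bias from a random number of samples with bounded expectation, and show that no fixed number suffices. Robertson \cite{robertson} uses waiting times for collisions to build $\chi^2$ and KL payments. Frongillo \cite{frongillo} shows that honesty in the DMI-Mechanism remains a best response to consistent peers when a participant may coordinate her answers across tasks. Theorem~\ref{thm:known} shows that this stronger guarantee needs $2C$ tasks even with messages.

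\section{Mechanism Design with Messages}\label{sec:model}

\paragraph{Basic Notations} Vectors are rows, $e_x$ is a unit vector, and $v\otimes w$ is the matrix $(v_xw_y)$. A \emph{transition matrix} is nonnegative with row sums one. We write the joint distribution of $(X,Y)$ as a matrix $W$. Its marginals are $p=p(W)$ for $X$ and $r=r(W)$ for $Y$, and its rows are $W_x$. When $p_x>0$, the \emph{posterior} of $Y$ given $X=x$ is $\mu_x=W_x/p_x$. Sums that divide by a marginal omit its zero entries. Garbling $X$ by $S$ and $Y$ by $S'$ turns $W$ into $S^\top WS'$.

\paragraph{Multi-task Information Elicitation} There are $n\ge2$ agents and $T$ tasks. On each task agent $i$ observes a signal $X_i$ in a finite set $\cC_i$ and gives an answer $\hat X_i\in\cC_i$. Signals of probability zero are allowed. The following two assumptions are those of \cite{kong20}.

\begin{assumption}[A priori similar tasks]
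The signal vectors of the $T$ tasks are independent draws from one prior $U$.
\end{assumption}

\begin{assumption}[Consistent strategy]\label{ass:cons}
Agent $i$ produces her answers by applying one transition matrix $S_i$ independently to each of her signals.
\end{assumption}

\begin{definition}[Mechanism and strategy]
A mechanism gives each agent a set of messages and maps all messages and answers to payments. Messages are sent privately, before any signal is seen. A strategy of agent $i$ is a pair consisting of a message and a matrix $S_i$.
\end{definition}

Each agent holds a list of $k$ candidate priors, with repetitions allowed. A list is \emph{correct} if it contains $U$. The mechanism names a truthful message for each list. The \emph{truthful strategy} sends this message and uses $S_i=I$. The case $k=1$ is the usual model, in which an agent evaluates her payment under her own prior. The agents' lists need not agree.

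In a \emph{self-forecast mechanism}, a message is a list of $k$ distributions on $\cC_i$, and the truthful message lists the marginals of $X_i$ under the candidates. An agent then needs to know nothing except these marginals.

Following \cite{kong20}, agents $i$ and $j$ are \emph{informative peers} if $|\cC_i|=|\cC_j|\ge2$ and the joint distribution of $(X_i,X_j)$ is a nonsingular matrix.

\begin{definition}[Dominant truthfulness]\label{def:dom}
A mechanism is dominantly truthful for $k$ candidates if, for every prior $U$ and every agent $i$ with a correct list,
\begin{enumerate}
\item the truthful strategy maximizes her expected payment under $U$, whatever strategies the others use;
\item if an informative peer with a correct list is truthful, it pays strictly more than every strategy in which $S_i$ is not a permutation matrix.
\end{enumerate}
\end{definition}

\begin{definition}[Informed truthfulness]
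A mechanism is informed-truthful if the following holds whenever all lists are correct. The truthful profile is an equilibrium and pays each agent at least as much in expectation as any other profile. It pays an agent who has an informative peer strictly more than any profile in which $\hat X_1,\dots,\hat X_n$ are independent.
\end{definition}

Our lower bounds use only the weak strictness in Definition~\ref{def:dom}. Our self-forecast mechanisms give more. Say that $S_i$ \emph{loses information about} $\hat X_j$ if $X_i$ and $\hat X_j$ are not independent given $\hat X_i$. These mechanisms strictly penalize every such strategy.

\begin{fact}\label{fact:poly}
Fix the messages. The expected payments obtainable with $T$ tasks are exactly the polynomials of degree at most $T$ in the joint distribution of the answers.
\end{fact}

Indeed, the probability of a sequence of answers is a monomial of degree $T$. Conversely, a product of at most $T$ probabilities is the expectation of a product of indicators on distinct tasks.

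\section{A Variational Form of Quadratic Mutual Information}\label{sec:qmi}

Let $M$ be a positive semidefinite matrix indexed by the values of $Y$, and write $\|v\|_M^2=vMv^\top$. Put
\[
Q_M(W)=\sum_x\frac{\|W_x\|_M^2}{p_x}=\E\|\mu_X\|_M^2 .
\]
The quadratic mutual information \cite{ks19} is
\[
\qmi(X;Y)=Q_I(W)-\|r\|^2=\E\|\mu_X-r\|^2 .
\]
It lies in $[0,1]$ and is zero exactly when $X$ and $Y$ are independent. We now replace $1/p_x$ by a polynomial that lies below it and touches it at the forecasts.

\begin{definition}
For a list $a=(s^1,\dots,s^k)$ of distributions on the values of $X$, let
\[
R^a_x(z)=\prod_{l:\,s^l_x>0}\Big(1-\frac z{s^l_x}\Big)^2,\qquad
L^a_x(z)=\frac{1-R^a_x(z)}{z},\qquad
Q^a_M(W)=\sum_xL^a_x(p_x)\,\|W_x\|_M^2 .
\]
\end{definition}

\begin{lemma}\label{lem:var}
The function $Q^a_M$ has the following properties.
\begin{description}
\item[Low degree] It is a polynomial in $W$ of degree at most $2k+1$.
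\item[Tightness] If $p(W)$ is in the list $a$, then $Q^a_M(W)=Q_M(W)$.
\item[Loss decomposition] Let $\hat X$ be obtained from $X$ by $S$, and let $\hat W=S^\top W$ have marginal $\hat p$ and posteriors $\hat\mu$. For every list $a$,
\begin{equation}\label{eq:loss}
Q_M(W)-Q^a_M(\hat W)=\E\|\mu_X-\hat\mu_{\hat X}\|_M^2+\sum_{x:\,\hat p_x>0}\hat p_x\|\hat\mu_x\|_M^2\,R^a_x(\hat p_x)\ \ge 0 .
\end{equation}
If $M$ is positive definite, the first term vanishes only when $X$ and $Y$ are independent given $\hat X$.
\end{description}
\end{lemma}

\begin{proof}
Since $R^a_x(0)=1$, the function $L^a_x$ is a polynomial of degree at most $2k-1$. This gives the degree bound. The identity $1/z-L^a_x(z)=R^a_x(z)/z$ shows that $Q_M(\hat W)-Q^a_M(\hat W)$ equals the last sum in \eqref{eq:loss}. With $S=I$ this gives tightness.

Given $X$, the variables $\hat X$ and $Y$ are independent. Hence $\mu_X$ is the law of $Y$ given $(X,\hat X)$, and $\hat\mu_{\hat X}=\E[\mu_X\mid\hat X]$. Expanding the square gives $Q_M(W)-Q_M(\hat W)=\E\|\mu_X-\hat\mu_{\hat X}\|^2_M$. For positive definite $M$ this is zero exactly when $\mu_X=\hat\mu_{\hat X}$ almost surely, which is the stated conditional independence.
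\end{proof}

The first term of \eqref{eq:loss} charges for lost information and the second for a wrong forecast. Truth-telling makes both zero for every $Y$ at once, so the agent does not need to know what her peer is doing.

\section{SF-Mechanism}\label{sec:mech}

\paragraph{SF-Mechanism} We first describe the case $k=1$, which uses three tasks.
\begin{description}
\item[Report] Agent $i$ sends a distribution $s$ on $\cC_i$, and then gives answers $x_1,x_2,x_3$.
\item[Payment] Let $y_1,y_2$ be the answers of a peer $j$ on the first two tasks. Put $q=1/s_{x_1}$, or $q=0$ if $s_{x_1}=0$. The score of $i$ against $j$ is
\[
\one[y_1=y_2]\Big(\one[x_1=x_2]\big(2q-q^2\,\one[x_1=x_3]\big)-1\Big).
\]
Agent $i$ is paid her average score over all $j\ne i$.
\end{description}

If $\hat W$ is the law of $(\hat X_i,\hat X_j)$, with marginals $\hat p$ and $\hat r$, the expected score is
\[
\sum_x\Big(\frac2{s_x}-\frac{\hat p_x}{s_x^2}\Big)\|\hat W_x\|^2-\|\hat r\|^2=Q^{(s)}_I(\hat W)-\|\hat r\|^2,
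\]
where the sum is over $s_x>0$. For general $k$, the agent sends a list $a$, and her score is the unbiased estimator of $Q^a_I(\hat W)-\|\hat r\|^2$ on $2k+1$ tasks given by Fact~\ref{fact:poly}.

\begin{theorem}[Main Theorem]\label{thm:main}
For $n\ge2$, finite signal sets of any sizes and $k\ge1$, the SF-Mechanism with $2k+1$ tasks is detail-free and dominantly truthful for $k$ candidates. Whatever strategies the others use, an agent $i$ who answers honestly and whose list contains her true marginal expects
\[
\frac1{n-1}\sum_{j\ne i}\qmi(X_i;\hat X_j)\in[0,1].
\]
Every strategy that loses information about some $\hat X_j$ pays her strictly less.
\end{theorem}

\begin{proof}
Fix the other agents' strategies and a peer $j$. Let $W$ be the law of $(X_i,\hat X_j)$. The strategy $(a,S_i)$ has expected score $Q^a_I(S_i^\top W)-\|r\|^2$. By \eqref{eq:loss} this is at most $\qmi(X_i;\hat X_j)$, and strictly less if $S_i$ loses information about $\hat X_j$. The marginal $p(W)$ is the law of $X_i$ for every $j$ and every $S_j$. By tightness, the truthful strategy attains the bound against all peers simultaneously.

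It remains to check the second condition of Definition~\ref{def:dom}. If $j$ is a truthful informative peer, then $W$ is nonsingular, so all $p_x$ are positive and the $\mu_x$ are distinct. If $S_i$ loses no information about $\hat X_j$, then $\mu_{X_i}=\hat\mu_{\hat X_i}$ almost surely, so no answer is used by two signals. There are as many answers as signals, so $S_i$ is a permutation matrix.
\end{proof}

\begin{example}
Suppose two honest agents see the same signal, uniform over ten choices. The DMI-Mechanism needs $20$ tasks. With that number its payment is nonzero with probability $(10!/10^{10})^2\approx1.3\cdot10^{-7}$. The SF-Mechanism uses three tasks. It pays $19$ with probability $0.09$ and $-81$ with probability $0.01$, and otherwise pays nothing. The mean is $0.9$.
\end{example}

An agent who knows her marginal only roughly loses little. The bound does not depend on the number of choices.

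\begin{corollary}\label{cor:rough}
Suppose an agent with marginal $p$ answers honestly and sends $k$ copies of a forecast $s$ such that $s_x>0$ and $|1-p_x/s_x|\le\rho$ whenever $p_x>0$. Whatever strategies the others use, no strategy improves her expected payment by more than $\rho^{2k}$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:loss} with $S=I$ and $M=I$, using $\|\mu_x\|^2\le1$ and $R^a_x(p_x)\le\rho^{2k}$.
\end{proof}

\subsection{Informed Truthfulness}

Garbling $Y$ can increase $\qmi(X;Y)$. For informed truthfulness we therefore pay
\[
\chi^2(W)=\sum_{x,y}\frac{W_{xy}^2}{p_xr_y}-1 .
\]
This is an $f$-divergence between $W$ and $p\otimes r$. It vanishes exactly at independence, and $\chi^2(S^\top WS')\le\chi^2(W)$ by the data processing inequality (see \cite{ks19}).

The factor $1/r_y$ must now come from the peer's list $b$. We cannot use $L^b_y(r_y)$, because a wrong forecast by the peer can make it negative and reverse agent $i$'s incentives. We use a positive polynomial instead, and subtract a bound on the amount by which it overshoots. Let $\beta_y$ be the least positive probability that $b$ assigns to $y$, or $1$ if there is none. Put
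\[
K^b_y(z)=L^b_y(z)+\frac{R^b_y(z)}{\beta_y},\qquad\text{so that}\qquad zK^b_y(z)=1+\Big(\frac z{\beta_y}-1\Big)R^b_y(z).
\]
This polynomial has degree at most $2k$. For $z>0$,
\begin{equation}\label{eq:K}
0<zK^b_y(z)\le1+\frac{z}{\beta_y}R^b_y(z).
\end{equation}
Positivity is clear for $z\ge\beta_y$. For $0<z<\beta_y$ it follows from $0\le R^b_y(z)\le1$.

\paragraph{Informed SF-Mechanism} Let $a$ and $b$ be the lists of agents $i$ and $j$. The score of $i$ against $j$ is an unbiased estimator of
\begin{equation}\label{eq:five}
\sum_{x,y}L^a_x(\hat p_x)\,K^b_y(\hat r_y)\,\hat W_{xy}^2-\sum_y\frac{\hat r_y}{\beta_y}R^b_y(\hat r_y)-1 .
\end{equation}
This has degree at most $4k+1$, so five tasks suffice when $k=1$. Scores are averaged over the peers as before.

\begin{theorem}\label{thm:five}
For $n\ge2$ and finite signal sets of any sizes, the Informed SF-Mechanism with $4k+1$ tasks is detail-free, dominantly truthful for $k$ candidates and informed-truthful. For an agent with a correct list, every strategy that loses information about some $\hat X_j$ pays strictly less than the truthful one. When all agents are truthful with correct lists, each expected score is the $\chi^2$ mutual information of the two signals.
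\end{theorem}

\begin{proof}
Fix the strategy of $j$ and discard the answers $y$ with $\hat r_y=0$. The first sum in \eqref{eq:five} is $Q^a_M(\hat W)$ for $M=\diag(K^b_y(\hat r_y))$, which is positive definite by \eqref{eq:K}. Agent $i$ affects neither $M$ nor the other terms. Dominance and strictness follow as in Theorem~\ref{thm:main}.

Now take any profile and let $h_y=\sum_x\hat W_{xy}^2/\hat p_x$. Since $\hat W_{xy}\le\hat p_x$, we have $0\le h_y\le\hat r_y$. By $L^a_x(z)\le1/z$ and \eqref{eq:K}, the first sum in \eqref{eq:five} is at most
\[
\sum_yK^b_y(\hat r_y)h_y\le\sum_y\frac{h_y}{\hat r_y}\Big(1+\frac{\hat r_y}{\beta_y}R^b_y(\hat r_y)\Big)\le\chi^2(\hat W)+1+\sum_y\frac{\hat r_y}{\beta_y}R^b_y(\hat r_y).
\]
So the expected score is at most $\chi^2(\hat W)$. This is at most the $\chi^2$ mutual information of $(X_i,X_j)$, and is zero for independent answers. In the truthful profile with correct lists, $L^a_x(p_x)=1/p_x$, $K^b_y(r_y)=1/r_y$ and $R^b_y(r_y)=0$ on the supports. The expected score is then exactly the $\chi^2$ mutual information of $(X_i,X_j)$, which is positive when the two are dependent.
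\end{proof}

If the agents know the whole prior, a longer message saves the two extra tasks.

\begin{proposition}\label{prop:both}
For $k=1$ and finite signal sets of any sizes, some detail-free mechanism with three tasks is both dominantly truthful and informed-truthful. Its messages depend on the joint distributions of pairs of signals.
\end{proposition}

\begin{proof}
Besides her self-forecast, agent $j$ sends a positive semidefinite matrix $M$ on $\cC_j$ for each $i\ne j$. If $i$ forecasts $s$, her expected score against $j$ is the cubic polynomial
\[
Q^{(s)}_M(\hat W)-\tfrac12\sum_{y,y'}\hat r_y\hat r_{y'}M_{yy'}^2-\tfrac12 .
\]
Put $B(W)=\sum_xp_x\,\mu_x\otimes\mu_x$. This is a positive semidefinite joint distribution with both marginals equal to $r$, and $Q_M(W)=\sum_{y,y'}M_{yy'}B_{yy'}$. Completing the square gives
\[
\Theta(W):=\max_{M\succeq0}\Big(Q_M(W)-\tfrac12\sum_{y,y'}r_yr_{y'}M_{yy'}^2-\tfrac12\Big)=\tfrac12\chi^2(B(W)).
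\]
The maximum is attained at $M_{yy'}=B_{yy'}/(r_yr_{y'})$, read as zero off the support. The truthful matrix is this maximizer for the law of $(X_i,X_j)$.

An agent's own matrices do not affect her payment, so Lemma~\ref{lem:var} gives dominance. For informative peers $B$ and $M$ are positive definite, which gives strictness as in Theorem~\ref{thm:main}.

Any profile gives an expected score of at most $\Theta(\hat W)$, and the truthful profile gives exactly this. Garbling $X$ cannot increase $\Theta$, since it increases no $Q_M$. Garbling $Y$ cannot increase $\Theta$, since $B(WS')=S'^\top B(W)S'$. Finally, $B-r\otimes r$ is the covariance matrix of $\mu_X$, so $\Theta$ vanishes exactly at independence.
\end{proof}

An agent is indifferent about the matrices that she sends in this mechanism. In the two SF-Mechanisms with $k=1$, by contrast, \eqref{eq:loss} shows that an honest agent strictly prefers the correct self-forecast.

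\section{The Exact Number of Tasks}\label{sec:lower}

In this section the message sets are arbitrary, and a truthful message may depend on the candidate priors in any way.

\begin{theorem}[Task Complexity]\label{thm:exact}
Let $n\ge2$ and $k\ge1$, and let every agent have $C\ge2$ signals. A mechanism with $T$ tasks that is dominantly truthful for $k$ candidates exists if and only if
\[
T\ge\min\{2k+1,\,2C\}.
\]
\end{theorem}

The proof ends with an algebraic lemma, which we prove in Appendix~\ref{app}. Let $\cD$ be the set of $C\times C$ joint distributions. Polynomials on $\cD$ and their degrees are taken on its affine hull. For a nonempty open convex cone $\Gamma\subseteq\R^C_{>0}$, let $\cD(\Gamma)$ consist of the $W\in\cD$ whose rows all lie in $\Gamma\cup\{0\}$.

\begin{lemma}\label{lem:rigid}
Let $H$ be a polynomial with $H(S^\top W)\le H(W)$ for all $W\in\cD(\Gamma)$ and all $C\times C$ transition matrices $S$. Suppose that the second directional derivative $\partial_Z^2H$ has degree at most $2C-3$ for every matrix $Z$ with zero row sums. Then $H(W)$ depends only on $r(W)$.
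\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Theorem~\ref{thm:main} gives a mechanism with $2k+1$ tasks. The DMI-Mechanism is dominantly truthful with $2C$ tasks and no messages \cite{kong20}, so it serves every $k$. Now suppose that some dominantly truthful mechanism has $T\le2k$ and $T\le2C-1$.

Let agents $3,\dots,n$ have constant signals and fixed strategies, so that a prior is a matrix in $\cD$. Fix a nonsingular $W^*\in\cD$, and let agent $2$ always send her truthful message for the list $(W^*,\dots,W^*)$. Let $F_m(W)$ be the expected payment of agent $1$ when she sends $m$ and the two agents' answers have law $W$. Each $F_m$ is a polynomial of degree at most $T$. By dominance, $V(W)=\max_mF_m(W)$ exists, equals her truthful payment under the prior $W$, and satisfies
\begin{equation}\label{eq:mono}
V(S^\top W)\le V(W).
\end{equation}
In particular $V_0(r):=V(p\otimes r)$ does not depend on $p$.

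Call $\{W\in\cD:p(W)=p\}$ the \emph{slice} of $p$. Under the prior $\diag(p)$, the strategies of agent $2$ produce the whole slice. Applying dominance to the list $(\diag(p^1),\dots,\diag(p^k))$ gives:
\begin{itemize}
\item[($*$)] for all $p^1,\dots,p^k$ there is a message $m$ with $F_m=V$ on their $k$ slices, while $F_m\le V$ everywhere.
\end{itemize}
So $V$ is a polynomial of degree at most $T$ on each slice, and $V_0$ is one as well. We will show that these polynomials fit together.

\paragraph{The coefficients are Lipschitz in $p$.} Write $W=p\otimes r+\Delta$, where $\Delta$ has zero row and column sums. The pair $(r,\Delta)$ gives affine coordinates on each slice. Let $v_p(r,\Delta)$ be the polynomial that equals $V$ on the slice of $p$.

Fix $\eta>0$ and consider only $p$ with all entries at least $\eta$. There is a ball around $(r,\Delta)=(\text{uniform},0)$ on which $p\otimes r+\Delta\in\cD$ for all these $p$. Every $W$ is a garbling of $\diag(r)$. By \eqref{eq:mono}, on this ball,
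\[
V_0(r)\le v_p(r,\Delta)\le V(\diag(r)).
\]
These bounds do not depend on $p$. Interpolating at finitely many points shows that the coefficients of $v_p$ are bounded uniformly in $p$.

Take two such marginals $p,p'$ with $\varepsilon=\|p-p'\|_\infty/\eta\le1$. Then $S=(1-\varepsilon)I+\one\otimes(p'-(1-\varepsilon)p)$ is a transition matrix, and
\begin{equation}\label{eq:shift}
S^\top(p\otimes r+\Delta)=p'\otimes r+(1-\varepsilon)\Delta .
\end{equation}
Hence $v_{p'}(r,\Delta)=v_{p'}(r,(1-\varepsilon)\Delta)+O(\varepsilon)\le v_p(r,\Delta)+O(\varepsilon)$ on the ball. The same holds with $p$ and $p'$ exchanged. Interpolating again, the coefficients of $v_p$ are Lipschitz in $p$.

Let $w$ denote the first $C-1$ columns of $W$, so that $(p,w)$ are affine coordinates on $\cD$. For fixed $p$, the pair $(r,\Delta)$ is an affine function of $w$ whose coefficients are polynomial in $p$. Therefore, for positive $p$,
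\[
V(W)=\sum_{|\alpha|\le T}c_\alpha(p)w^\alpha,\qquad F_m(W)=\sum_{|\alpha|\le T}f_{m,\alpha}(p)w^\alpha ,
\]
where $c_\alpha$ is locally Lipschitz and $f_{m,\alpha}$ is a polynomial of degree at most $T-|\alpha|$.

\paragraph{The coefficients with $|\alpha|\ge2$ are polynomials.} Take a compact segment $p(t)$, $t\in J$, of positive distributions, and extend it to a slightly larger open interval. Regard all coefficients as functions of $t$. Call $t$ \emph{regular} if every $c_\alpha$ is differentiable at $t$. Almost every $t$ is regular. Fix distinct regular points $t_2,\dots,t_k$ outside $J$. For a regular $t_1\in J$, let $m$ be given by ($*$) for $p(t_1),\dots,p(t_k)$.

For each small positive $w$, the function $t\mapsto\sum_\alpha(c_\alpha-f_{m,\alpha})(t)\,w^\alpha$ is nonnegative near $t_l$ and zero at $t_l$. So its derivative at $t_l$ is zero. Since $w$ ranges over an open set, $c_\alpha$ and $f_{m,\alpha}$ have the same value and derivative at each of $t_1,\dots,t_k$.

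Fix $\alpha$ with $|\alpha|\ge2$, so that $\deg f_{m,\alpha}\le2k-2$. Let $h$ be the polynomial of degree at most $2k-3$ that matches the value and derivative of $c_\alpha$ at $t_2,\dots,t_k$. Let $\omega(t)=\prod_{l\ge2}(t-t_l)^2$. For $k=1$ this means $h=0$ and $\omega=1$. Then $f_{m,\alpha}=h+\lambda\omega$ for a number $\lambda$.

The function $\gamma=(c_\alpha-h)/\omega$ is Lipschitz on $J$ and does not depend on $t_1$. From $\gamma-\lambda=(c_\alpha-f_{m,\alpha})/\omega$ we get $\gamma(t_1)=\lambda$ and $\gamma'(t_1)=0$. This holds for almost every $t_1$, so $\gamma$ is constant and $c_\alpha=f_{m,\alpha}$ on $J$.

Thus $c_\alpha$ is a polynomial of degree at most $T-|\alpha|$ on every segment. Interpolation in one coordinate at a time makes it a polynomial on every small box, and hence on the connected set of positive $p$. Restricting to a generic line shows that its total degree is at most $T-|\alpha|$.

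\paragraph{The function $V$ is a polynomial.} For positive $p$ we now have $V=P+A$, where $P$ is a polynomial of degree at most $T$ and $A$ is affine on each slice. If $r$ is also positive, then $\theta\mapsto V(p\otimes r+\theta\Delta)$ has an interior minimum at $\theta=0$ by \eqref{eq:mono}. Its derivative there is zero, which eliminates $A$:
\[
V(W)=V_0(r)+P(W)-P(p\otimes r)-(\partial_\Delta P)(p\otimes r),\qquad\Delta=W-p\otimes r .
\]
The right side is a polynomial $H(W)$. By continuity on each slice, $H=V$ whenever $p$ is positive. So $H$ satisfies \eqref{eq:mono} for positive $W$ and $S$, and by continuity for all $W$ and $S$.

The degree of $H$ is not yet known to be at most $T$. However, a direction $Z$ with zero row sums stays within a slice. So $\partial_Z^2H=\partial_Z^2P$ has degree at most $T-2\le2C-3$. Lemma~\ref{lem:rigid} with $\Gamma=\R^C_{>0}$ gives $V(W^*)=V(p^*\otimes r^*)$, where $p^*,r^*$ are the marginals of $W^*$. Under the prior $W^*$, agent $1$ can therefore earn her truthful payment with $S_1=\one\otimes p^*$ and a suitable message. Agent $2$ is a truthful informative peer, so this contradicts the second condition of Definition~\ref{def:dom}.
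\end{proof}

\subsection{Lower Bounds for a Known Prior}

A \emph{joint-task strategy} \cite{frongillo} chooses all $T$ answers as a function of all $T$ signals. The second part of the next theorem shows that some restriction like Assumption~\ref{ass:cons} is needed for any improvement on $2C$.

\begin{theorem}\label{thm:known}
Fix a prior under which agents $1$ and $2$ are informative peers with $C$ signals. Suppose a mechanism, which may depend on this prior, satisfies Definition~\ref{def:dom} at this prior. Then $T\ge3$. If truth-telling is also optimal for agent $1$ among joint-task strategies, against all consistent strategies of the others, then $T\ge2C$.
\end{theorem}

\begin{proof}
Fix the truthful messages and let agents $3,\dots,n$ give constant answers. Let $F(W)$ be the expected payment of agent $1$. Write the law of $(X_1,X_2)$ as $W^*=\diag(p)\Lambda$, where $\Lambda$ is a nonsingular transition matrix and $p$ is positive.

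Let $O$ be a small open convex neighborhood of the uniform distribution $u$ in the simplex. If all rows of a matrix $N$ lie in $O$, then $\Lambda^{-1}N$ has row sums one and is close to $\Lambda^{-1}(\one\otimes u)=\one\otimes u$. It is therefore a strategy of agent $2$, and it makes the law of $(X_1,\hat X_2)$ equal to $\diag(p)N$.

Suppose $T\le2$. For $x\ne x'$, let $D_{xx'}(N)$ be the derivative of $F$ at $\diag(p)N$ in the direction $(e_{x'}-e_x)\otimes N_x$. Agent $1$ moves in this direction by sometimes answering $x'$ on signal $x$. So $D_{xx'}(N)\le0$ when the rows of $N$ lie in $O$. If $N_{x'}=N_x$, then $D_{xx'}=-D_{x'x}$, so both are zero. As $F$ is quadratic, $D_{xx'}$ is affine in the row $N_{x'}$. A nonpositive affine function with an interior zero vanishes. Hence $D_{xx'}=0$ on an open set of transition matrices, and so on all of them.

For $W=\diag(p)N$ we have
\[
p\otimes r-W=\sum_{x\ne x'}p_xp_{x'}\,(e_{x'}-e_x)\otimes N_x .
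\]
So $F$ has derivative zero along the segment from $W^*$ to $p\otimes r(W^*)$. The strategy $S_1=\one\otimes p$ then pays as much as the truth, a contradiction.

For the second part, note that every vector $(x_1,\dots,x_T)$ of signals of agent $1$ has positive probability. Honest answers must therefore be optimal conditionally on each such vector. The conditional law of the answers of agent $2$ is the product of $N_{x_1},\dots,N_{x_T}$, which does not involve $p$. Averaging the conditional inequalities over signals drawn from any other distribution $p'$ gives
\[
F(S^\top\diag(p')N)\le F(\diag(p')N)
\]
for all $S$ and all $N$ with rows in $O$. If $T\le2C-1$, then Lemma~\ref{lem:rigid} applies to $F$, with $\Gamma$ the cone over $O$. So $F$ does not depend on the strategy of agent $1$, which again contradicts strictness.
\end{proof}

\section{A Classification for Self-Forecast Mechanisms}\label{sec:class}

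This section considers two agents, $k=1$, and self-forecast mechanisms that are \emph{alphabet-free}. This means that one mechanism serves all alphabet sizes: signals and answers are positive integers, and priors, forecasts and the rows of strategies have finite support. Informative peers are defined after restricting to the supports. Both SF-Mechanisms are of this kind.

Fix the forecast of agent $2$, and consider the situations in which her answers lie in $\{1,\dots,D\}$, where $D\ge2$. Let $F_s(W)$ be the expected payment of agent $1$ when she forecasts $s$. The first condition of dominant truthfulness says that her truthful payment $V$ satisfies
\begin{equation}\label{eq:impl}
V(W)=F_{p(W)}(W)\ge F_s(S^\top W)\qquad\text{for all }W,\ s,\ S .
\end{equation}
Call $V$ \emph{payable with $T$ tasks} if \eqref{eq:impl} holds for some family of $T$-task payment rules. Call $V$ \emph{information-monotone} if $V(S^\top W)\le V(W)$ for all $S$ and $W$.

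For a nonzero multi-index $\alpha$ on the first $D-1$ coordinates, the \emph{posterior moment} of $W$ is
\[
m_\alpha(W)=\E[\mu_X^\alpha]=\sum_xp_x^{1-|\alpha|}w_x^\alpha ,
\]
where $w_x$ consists of the first $D-1$ entries of $W_x$. Give $m_\alpha$ weight $|\alpha|$, and let weights add in products. The moments of weight one are $r_1,\dots,r_{D-1}$.

\begin{theorem}[Classification]\label{thm:class}
Let $T\ge2$. In this setting, $V$ is payable with $T$ tasks if and only if it is information-monotone and
\[
V(W)=\Phi(m(W))+\varphi(r),
\]
where $\Phi$ is a polynomial of weight at most $T-1$ in the posterior moments and $\varphi$ is a polynomial of degree at most $T$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let the forecast $s$ have support $A$. Let $p_A$ be the restriction of $p$ to $A$, and let $\delta=1-\sum_{x\in A}p_x$. For a positive vector $q$ on $A$, let $\Psi(W,q)$ be the value of $\Phi$ at the numbers $\sum_{x\in A}q_x^{1-|\alpha|}w_x^\alpha$. This is smooth in $q$ and a polynomial of degree at most $T-1$ in $W$. Put
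\[
\ell_s(W)=\Psi(W,s)+\nabla_q\Psi(W,s)\cdot(p_A-s).
\]
We claim that there is a constant $\kappa_s$ such that, for all $W$,
\[
|\Phi(m(W))-\ell_s(W)|\le\kappa_s\big(\|p_A-s\|^2+\delta\big).
\]
All moments lie in $[0,1]$, and the rows outside $A$ contribute at most $\delta$ to each. If $p_x\ge s_x/2$ for all $x\in A$, the claim therefore follows from Taylor's theorem in $q$. Otherwise $\|p_A-s\|$ is bounded away from zero, and the claim holds because its left side is bounded. Now take
\[
F_s=\ell_s-\kappa_s\big(\|p_A-s\|^2+\delta\big)+\varphi(r).
\]
This is a polynomial of degree at most $T$ in the probabilities of finitely many events, so it is a $T$-task expected payment. It is at most $V$, with equality when $p=s$. Monotonicity gives \eqref{eq:impl}.

\emph{Necessity.} Taking $s=p(S^\top W)$ in \eqref{eq:impl} shows that $V$ is monotone. Relabeling rows and splitting a row into proportional parts are reversible garblings, so they preserve $V$.

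Let $p$ be uniform on $\{1,\dots,N\}$. On this slice $V=F_p$ is a polynomial of degree at most $T$ in $\mu_1,\dots,\mu_N$, and it is invariant under permuting these vectors. The real polynomials with this invariance are generated by the power sums $\sum_x\mu_x^\alpha$ \cite[Chapter~II]{weyl}. So on this slice $V=\Phi_N(m)$, for a polynomial $\Phi_N$ of weight at most $T$.

There is an $N_0$ such that, for $N\ge N_0$, the values of $m=(m_\alpha)_{|\alpha|\le T}$ on this slice contain an open set. To see this, consider the vectors $(\partial\mu^\alpha/\partial\mu_y)_\alpha$ for $y<D$ and $\mu$ in the open simplex. They span the whole space, since otherwise a nonconstant polynomial would have zero gradient. So finitely many points $\mu_x$ already make the Jacobian of $m$ surjective.

Thus $\Phi_N$ is unique for $N\ge N_0$. Splitting rows gives $\Phi_N=\Phi_{NN'}=\Phi_{N'}$ for $N,N'\ge N_0$. Call this polynomial $\tilde\Phi$. Splitting also gives $V=\tilde\Phi(m)$ whenever $p$ is rational. For general $W$, \eqref{eq:shift} gives garblings $W^l\to W$ whose marginals are rational and have the support of $p$. Then
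\[
F_p(W^l)\le V(W^l)\le V(W)=F_p(W).
\]
By continuity of $F_p$ and of $m$, we get $V(W)=\lim V(W^l)=\tilde\Phi(m(W))$.

It remains to show that the part $\tilde\Phi_T$ of weight $T$ depends only on $r$. Use coordinates $(p,w)$ on matrices with $N\ge N_0+2$ rows, and let $u$ be uniform. The part of $V$ of degree $T$ in $w$ is $\tilde\Phi_T(m)$. The corresponding part of $F_u$ does not depend on $p$, since $F_u$ has total degree at most $T$. The function $V-F_u$ is smooth for positive $p$, nonnegative, and zero on the slice of $u$. So its derivatives in $p$ vanish on that slice. Apply $\partial/\partial p_1-\partial/\partial p_2$ and keep the terms of degree $T$ in $w$:
\[
\sum_\alpha(1-|\alpha|)(\mu_1^\alpha-\mu_2^\alpha)\,\frac{\partial\tilde\Phi_T}{\partial m_\alpha}(m)=0 .
\]
With $\mu_1$ and $\mu_2$ fixed, the other rows move $m$ over an open set. So the identity holds with $m$ as an independent variable. Comparing coefficients of $\mu_1^\alpha$ gives $\partial\tilde\Phi_T/\partial m_\alpha=0$ for $|\alpha|\ge2$, as required.
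\end{proof}

\begin{corollary}\label{cor:class}
In the same setting:
\begin{enumerate}
\item The measures payable with three tasks are exactly $Q_M(W)+\varphi(r)$, with $M$ positive semidefinite and $\deg\varphi\le3$.
\item For $T\ge3$, some measure payable with $T$ tasks is within $D/(T-1)$ nats of Shannon mutual information at every $W$.
\end{enumerate}
\end{corollary}

\begin{proof}
Up to a polynomial in $r$, a polynomial of weight two is the expectation of a quadratic form in the first $D-1$ coordinates of $\mu_X$. Merging two equally likely signals shows that monotonicity forces this form to be positive semidefinite. Lemma~\ref{lem:var} gives the converse.

For the second part let $d=T-1$ and $g(z)=-z\sum_{j=1}^{d-1}(1-z)^j/j$. On $[0,1]$,
\[
g''(z)=\sum_{j=0}^{d-3}(1-z)^j+d(1-z)^{d-2}\ge0,\qquad 0\le g(z)-z\ln z\le\frac1d .
\]
The second bound holds because the difference is $z\sum_{j\ge d}(1-z)^j/j$ for $z>0$. Take $V=\sum_y\big(\E\,g(\mu_X(y))-g(r_y)\big)$. It has weight at most $d$ and is monotone by Jensen's inequality. Replacing $g$ by $z\ln z$ gives Shannon mutual information and changes each of the $D$ terms by at most $1/d$.
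\end{proof}

The next proof combines the classification with Chentsov's splitting argument for the uniqueness of the Fisher metric \cite{chentsov}.

\begin{theorem}\label{thm:fiveopt}
For two agents and $k=1$, an alphabet-free self-forecast mechanism that is both dominantly truthful and informed-truthful uses at least five tasks.
\end{theorem}

\begin{proof}
Suppose four tasks suffice. Let $V_b$ be the truthful payment of agent $1$ when agent $2$ forecasts $b$, and let $V^*(W)=V_{r(W)}(W)$. Informed truthfulness gives
\begin{equation}\label{eq:inf}
V_b(WS')\le V^*(W)\qquad\text{for all }b,\ S',\ W .
\end{equation}
In particular, $V^*$ is preserved by reversible garblings of the columns.

Let $r$ be a positive distribution on $\{1,\dots,D\}$ and let $d$ be a small vector with sum zero. Let $W_{r,d}$ have the two rows $(r+d)/2$ and $(r-d)/2$. Its moment $m_\alpha$ is even in $d$ and has degree at most $|\alpha|$ in $(r,d)$. Theorem~\ref{thm:class} with $T=4$ therefore gives
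\[
V_b(W_{r,d})=\varphi_b(r)+B_b(r;d),
\]
where $\varphi_b$ is a polynomial and $B_b$ is a quadratic form in $d$ whose coefficients are \emph{affine} in $r$. Monotonicity in the rows gives $B_b(r;d)\ge0$.

The matrices $W_{r,0}$ are column garblings of one another, so $V^*(W_{r,0})$ is a constant $v_0$. Then $V^*(W_{r,d})-v_0=B_r(r;d)$ is a quadratic form in $d$. For uniform $r$ it is invariant under permutations, so it equals $c_D\sum_yd_y^2/r_y$ for a constant $c_D$. Splitting columns proportionally preserves both $V^*$ and $\sum_yd_y^2/r_y$. So $c_D=c_{DD'}=c_{D'}=:c$, and
\[
V^*(W_{r,d})=v_0+c\sum_y\frac{d_y^2}{r_y}
\]
for every positive rational $r$. For $D=2$ and $d\ne0$ the agents are informative peers, so the strict part of informed truthfulness gives $c>0$.

Take $D=5$ and let $u$ be uniform. By \eqref{eq:inf} and continuity, for small $d$ and all $r$ near $u$,
\[
\varphi_u(r)+B_u(r;d)\le v_0+c\sum_y\frac{d_y^2}{r_y},
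\]
with equality at $r=u$. So the two sides have the same derivative in $r$ at $u$. Subtracting the case $d=0$ shows that the affine function $B_u(\,\cdot\,;d)$ is the tangent of $c\sum_yd_y^2/r_y$ at $u$:
\[
B_u(r;d)=c\sum_yd_y^2\,(10-25r_y).
\]
This is negative when $d$ is a nonzero multiple of $e_1-e_2$ and $r_1+r_2>4/5$. That contradicts $B_u\ge0$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:con}

Under consistent strategies, the number of tasks needed for dominant truthfulness is governed by what the agents know about themselves. It is three when an agent knows her own marginal. It grows by two with each further candidate, until it meets the $2C$ tasks of the DMI-Mechanism. Self-forecasts also remove the need for equal choice sets and full-rank priors.

These gains have costs. Exact dominance needs the true marginal to be in the list, and otherwise we have only the bound of Corollary~\ref{cor:rough}. If all positive forecast probabilities are at least $\eta$, the three-task payment lies in $[-1/\eta^2,2/\eta]$, but it is unbounded as $\eta\to0$. In the two informed-truthful mechanisms, a peer's wrong message leaves an agent's incentives intact but can make her expected payment negative. By Theorem~\ref{thm:known}, the savings also rely on answers being produced separately for each task. This fits, for example, a classifier that is queried without memory.

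Several questions remain. We do not know whether $4k+1$ tasks are optimal for alphabet-free informed truthfulness when $k\ge2$. Theorem~\ref{thm:exact} asks for dominance under each candidate prior, and we have not proved its lower bound for agents who only average over their candidates. Finally, Theorem~\ref{thm:class} describes a family of measures over which one could optimize the incentives for costly effort.

\begin{thebibliography}{99}

\bibitem{aznag} A. Aznag, R. Bowers, R. Cummings, J. Hartline, M. vonAllmen, and B. Waggoner. Sample complexity of peer prediction. arXiv:2608.16838, 2026.

\bibitem{chentsov} N. N. Chentsov. \emph{Statistical Decision Rules and Optimal Inference}. American Mathematical Society, 1982.

\bibitem{dg} A. Dasgupta and A. Ghosh. Crowdsourced judgement elicitation with endogenous proficiency. In \emph{WWW}, 2013.

\bibitem{faltings} B. Faltings, R. Jurca, P. Pu, and B. D. Tran. Incentives to counter bias in human computation. In \emph{HCOMP}, 2014.

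\bibitem{frongillo} R. Frongillo. Joint-task truthfulness of the DMI mechanism. arXiv:2606.19618, 2026.

\bibitem{kong20} Y. Kong. Dominantly truthful multi-task peer prediction with a constant number of tasks. In \emph{SODA}, 2020. arXiv:1911.00272.

\bibitem{kong22} Y. Kong. More dominantly truthful multi-task peer prediction with a finite number of tasks. In \emph{ITCS}, 2022. arXiv:2103.02214.

\bibitem{kong26} Y. Kong. Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225, 2026.

\bibitem{ks18} Y. Kong and G. Schoenebeck. Water from two rocks: Maximizing the mutual information. In \emph{EC}, 2018.

\bibitem{ks19} Y. Kong and G. Schoenebeck. An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. \emph{ACM Transactions on Economics and Computation}, 7(1), 2019.

\bibitem{mrz} N. Miller, P. Resnick, and R. Zeckhauser. Eliciting informative feedback: The peer-prediction method. \emph{Management Science}, 51(9), 2005.

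\bibitem{prelec} D. Prelec. A Bayesian truth serum for subjective data. \emph{Science}, 306(5695), 2004.

\bibitem{rfj} G. Radanovic, B. Faltings, and R. Jurca. Incentives for effort in crowdsourcing using the peer truth serum. \emph{ACM Transactions on Intelligent Systems and Technology}, 7(4), 2016.

\bibitem{robertson} Z. Robertson. Mutual evaluation and supervision without peers. arXiv:2609.20789, 2026.

\bibitem{sy} G. Schoenebeck and F.-Y. Yu. Learning and strongly truthful multi-task peer prediction: A variational approach. In \emph{ITCS}, 2021. arXiv:2009.14730.

\bibitem{ca} V. Shnayder, A. Agarwal, R. Frongillo, and D. C. Parkes. Informed truthfulness in multi-task peer prediction. In \emph{EC}, 2016.

\bibitem{weyl} H. Weyl. \emph{The Classical Groups: Their Invariants and Representations}. Princeton University Press, 1939.

\bibitem{wp} J. Witkowski and D. C. Parkes. Peer prediction without a common prior. In \emph{EC}, 2012.

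\end{thebibliography}

\appendix
\section{Additional proof}\label{app}

The first two steps below follow Kong's proof that a monotone polynomial vanishes at zero rows and is divisible by the squared determinant \cite{kong26}. We include them because we need them on a cone $\Gamma$. The third step lets us assume a degree bound only on second derivatives within slices.

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Let $G(W)=H(W)-H(e_1\otimes r(W))$. We must show that $G=0$. The set $\cD(\Gamma)$ is closed under garbling the rows. On this set $G$ is monotone, nonnegative, and zero at independent distributions. The linear map $W\mapsto e_1\otimes r(W)$ preserves the property of having zero row sums. So $\partial_Z^2G$ also has degree at most $2C-3$ whenever $Z$ has zero row sums.

\paragraph{Zero rows.} Let $\mathcal F$ be the set of $W\in\cD$ whose last row is zero and whose other rows lie in $\Gamma$. Take $W\in\mathcal F$, $x<C$ and $v\in\Gamma$. For small $\theta>0$, the matrix $W+\theta(e_C-e_x)\otimes v$ lies in $\cD(\Gamma)$, and merging its rows $x$ and $C$ gives back $W$. So the derivative of $G$ at $W$ in the direction $(e_C-e_x)\otimes v$ is nonnegative. It is zero for $v=W_x$, because that move is itself a garbling. A linear function of $v$ that is nonnegative on the open set $\Gamma$ and has a zero there vanishes identically.

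Subtracting these derivatives for different $x$, we see that $G$ has derivative zero at $W$ in every direction with zero column sums. So $G$ is constant on each convex set $\{W\in\mathcal F:r(W)=r\}$. If nonempty, this set contains the independent distribution with $C-1$ equal rows. Thus $G=0$ on $\mathcal F$. By monotonicity and nonnegativity, $G=0$ on all garblings of members of $\mathcal F$.

\paragraph{Divisibility.} Suppose $G\ne0$ has degree $d$. Let $\sigma(W)$ be the sum of the entries of $W$. Let $\tilde G$ be the homogeneous polynomial of degree $d$ that equals $G$ on $\sigma=1$. It is not divisible by $\sigma$.

Let $A$ be a positive $C\times(C-1)$ matrix, and let $B$ be a $(C-1)\times C$ matrix with rows in $\Gamma$. Then $AB$ is a positive multiple of a garbling of a member of $\mathcal F$, so $\tilde G(AB)=0$. These pairs $(A,B)$ form an open set, so the identity holds for all complex $A$ and $B$. That is, $\tilde G$ vanishes on all singular matrices. The determinant is irreducible, so $\tilde G=\det\cdot\,G_1$ for a polynomial $G_1$.

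If such a product $AB$ has rank $C-1$, then the determinant takes both signs arbitrarily close to it. On the other hand $\tilde G\ge0$ near $AB$, since its rows lie in $\Gamma$. So $G_1(AB)=0$. This again holds on a nonempty open set of pairs, and therefore $\det^2$ divides $\tilde G$. In particular $d\ge2C$.

\paragraph{The degree.} Let $Z$ have zero row sums. The polynomial $\partial_Z^2\tilde G$ is zero or homogeneous of degree $d-2\ge2C-2$. On $\sigma=1$ it equals $\partial_Z^2G$, whose degree is smaller. Hence it is divisible by $\sigma$.

Choose a real matrix $W$ with $\sigma(W)=0$ and $\tilde G(W)\ne0$. Put $Z=W\big(e_1\otimes(e_1-e_2)\big)$, which has zero row sums. The line $W+\theta Z$ lies in $\sigma=0$, so $\theta\mapsto\tilde G(W+\theta Z)$ is affine. Since $\det(W+\theta Z)=(1+\theta)\det W$, this function has a double root at $\theta=-1$. It is therefore zero, which contradicts $\tilde G(W)\ne0$.
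\end{proof}

\end{document}
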